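\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\diag}{diag}

\title{\bf Indefinite Linear-Quadratic Control of Backward Stochastic Differential Equations under Noisy Observation of a Bounded Signal}
\author{Claude}
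\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We solve an indefinite linear-quadratic (LQ) control problem for a backward stochastic differential equation (BSDE) whose controller sees only a signal corrupted by white noise. The signal is any bounded adapted process that does not depend on the control. The coefficients and weights are bounded and may depend on the unobserved noise. Li, Yu and Yue treated the case of zero signal and deterministic coefficients. In our setting their matrix differential equation is replaced by a Riccati BSDE for a Hilbert--Schmidt kernel, which can have infinite rank even for a scalar system with constant coefficients. If the cost is uniformly convex, this equation has a unique stable solution, given by a geometrically convergent series of solutions of linear BSDEs, and it yields formulas for the optimal control and the value function. We also prove that uniform convexity is equivalent to solvability of the equation for a slightly reduced control weight.

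\section{Introduction}

Backward stochastic LQ (BSLQ) problems ask how to meet a prescribed random terminal value at least quadratic cost. Lim and Zhou \cite{LZ} solved the problem with deterministic coefficients and nonnegative weights. Random coefficients were treated, under positivity conditions, by Sun and Wang \cite{SW}, and in a mean-field model by Xiong, Xu and Yang \cite{XXY}. For deterministic coefficients, Sun, Wu and Xiong \cite{SWX} replaced positivity of the weights by uniform convexity of the cost. That condition also gives solvability of the stochastic Riccati equation of forward problems \cite{SXY}. In these works the controller has complete information.

BSLQ problems with partial information and nonnegative weights were studied in \cite{HWZ,WWY}. The work closest to ours is that of Li, Yu and Yue \cite{LYY}. Their state is driven by two Brownian motions $W_1,W_2$, their coefficients are deterministic, and their controller observes $W_2$ exactly. Under uniform convexity they solve a matrix differential equation and a BSDE with filtering, and obtain the optimal control and the value function. They leave the indefinite problem with partial observation for future work. Partially observed LQ problems have been solved when the observed signal is the state of a linear forward equation; see for instance \cite{WWX,SX}. Recently Wei and Yong \cite{WY} studied forward problems with operator coefficients that are nonlocal in the sample point, and solved a Riccati equation in the transposition sense under an additional structural condition. We know of no earlier Riccati theory for indefinite BSLQ problems with noisy observations.

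Here the controller observes only
\[
O(t)=\int_0^th(s)\dd s+W_2(t),
\]
where the signal $h$ is bounded and does not depend on the control, but is otherwise an arbitrary adapted process. This changes the structure of the problem. In \cite{LYY}, the part of the state produced by the control is known to the controller. When $h$ carries hidden information, that part is a forecast of future controls made with information the controller lacks, and it is itself hidden. For bounded coefficients and weights, our results are as follows.

(1) We extend the main results of \cite{LYY} to every such signal, to coefficients depending on both noises and on a hidden parameter, and to costs with all cross terms. Uniform convexity remains the only further assumption. The Riccati equation becomes a BSDE for an integral kernel, and we solve it in the classical sense (Theorems \ref{thm:ric}--\ref{thm:value}).

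(2) We prove a converse. The Riccati equation belongs to a family indexed by $\theta>0$, where $\theta=1$ is the given problem and $\theta>1$ reduces the control weight. The cost is uniformly convex if and only if the equation is solvable for some $\theta>1$, and the threshold of solvability gives the best convexity constant (Corollary \ref{cor:iff}).

(3) The proof is constructive. It does not penalize a forward problem and pass to the limit, as is done in \cite{LZ,SW,SWX,LYY}, and it uses no earlier existence theorem for Riccati equations. We expand in $\theta$. Each coefficient solves a linear BSDE, and the series converges for every $\theta$ below the threshold.

(4) The kernel cannot in general be replaced by a matrix. For the scalar integrator, it has rank at most one, as in \cite{LYY}, exactly when the signal is adapted to the observation. It has infinite rank when the signal is a hidden constant with infinitely many possible values (Proposition \ref{prop:rank}).

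Several tools are borrowed. The reference probability is standard in filtering \cite{BC}, and independent copies of the noise are standard for mean-field BSDEs \cite{BLP}. Changing the weights by It\^o's formula is the method of equivalent cost functionals \cite{Yu,SWX,LYY}; our choice puts the cost in the form familiar from the bounded real lemma \cite{HP}. Power series for quadratic BSDEs were used for small data by Kramkov and Pulido \cite{KP} and by Tevzadze \cite{Tev}. The argument that removes the smallness condition here is in Steps 1--3 of the proof of Theorem \ref{thm:ric}.

Section \ref{sec:form} states the problem. Section \ref{sec:main} normalizes the cost, introduces a dual forward problem, solves the Riccati equation, constructs the optimal control and examines the rank. Section \ref{sec:concl} records what remains open.

\section{Problem Formulation}\label{sec:form}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for other Hilbert space norms and for operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The symmetric $n\times n$ matrices form $\mathbb S^n$. For self-adjoint operators, $N\gg0$ means $N\ge\varepsilon I$ almost everywhere for some constant $\varepsilon>0$. The constant $K$ may change from line to line. For a filtration $\mathbb F$, the space $L^2_{\mathbb F}$ consists of square-integrable progressive processes, and $S^2_{\mathbb F}$ of continuous adapted processes with square-integrable supremum.

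Let $(\Omega_1,\mathbb Q_1)$ be generated by a scalar Brownian motion $W_1$ and an independent real random variable $\vartheta$, which may be constant. Let $(\Omega_2,\mathbb Q_2)$ be generated by a scalar Brownian motion $O$. On $\Omega=\Omega_1\times\Omega_2$ put $\mathbb Q=\mathbb Q_1\otimes\mathbb Q_2$. Let $\mathbb F=(\mathcal F_t)_{t\le T}$ and $\mathbb G=(\mathcal G_t)_{t\le T}$ be the augmented filtrations of $(\vartheta,W_1,O)$ and of $O$. Expectation under $\mathbb Q$ is denoted by $\E$, and integration over $\Omega_1$ alone by $\E_1$.

\medskip
\noindent{\bf Hypothesis (H1)} \ The processes $h$, $A$, $C_1$, $C_2$, $B$ are bounded and $\mathbb F$-progressive. Here $h$ is real, $A,C_1,C_2$ take values in $\R^{n\times n}$, and $B$ takes values in $\R^{n\times m}$.
\medskip

The physical probability is $\mathrm d\mathbb P=L(T)\dd\mathbb Q$, where
\[
L(t)=\exp\Big(\int_0^th\dd O-\frac12\int_0^th^2\dd s\Big).
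\]
Put $W_2=O-\int_0^\cdot h\dd s$. Under $\mathbb P$, the pair $(W_1,W_2)$ is an $\mathbb F$-Brownian motion with the martingale representation property, and $\mathrm dO=h\dd t+\mathrm dW_2$. We write $\widehat f(t)=\E^{\mathbb P}[f(t)\mid\mathcal G_t]$.

The set $\mathcal U_{ad}$ of admissible controls consists of the $\mathbb G$-progressive $\R^m$-valued processes $u$ with $\E^{\mathbb P}\int_0^T|u|^2\dd t<\infty$. For $\xi\in L^2(\mathcal F_T,\mathbb P;\R^n)$, the state is the unique $\mathbb P$-square-integrable solution of
\begin{equation}\label{state}
\mathrm dY=(AY+C_1Z_1+C_2Z_2+Bu)\dd t+Z_1\dd W_1+Z_2\dd W_2,\qquad Y(T)=\xi .
\end{equation}
With $(Y,Z_1,Z_2,u)$ regarded as a column, the cost is
\begin{equation}\label{cost}
J(\xi;u)=\E^{\mathbb P}\Big\{\la GY(0),Y(0)\ra+\int_0^T\big\la M(Y,Z_1,Z_2,u),(Y,Z_1,Z_2,u)\big\ra\dd t\Big\}.
\end{equation}

\noindent{\bf Hypothesis (H2)} \ $G$ is a bounded $\mathcal F_0$-measurable $\mathbb S^n$-valued random variable, and $M$ is a bounded $\mathbb F$-progressive $\mathbb S^{3n+m}$-valued process.

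\medskip
\noindent{\bf Problem (BSLQ-O)} \ Given $\xi$, find $u^*\in\mathcal U_{ad}$ attaining $\mathcal V(\xi):=\inf_{u\in\mathcal U_{ad}}J(\xi;u)$.

\medskip
\noindent{\bf Hypothesis (H3)} \ The cost is uniformly convex, that is,
\[
\delta_*:=\inf\Big\{J(0;u):u\in\mathcal U_{ad},\ \E^{\mathbb P}\int_0^T|u|^2\dd t=1\Big\}>0 .
\]

The problem of \cite{LYY} is the case in which $h=0$, $\vartheta$ is constant, all coefficients are deterministic, and $M$ has no cross terms among $Z_1,Z_2,u$.

\begin{Example}\label{ex}
Take $n=m=T=1$, $A=C_1=C_2=0$, $B=1$, any bounded signal, and
\[
J(\xi;u)=\E^{\mathbb P}\Big\{-Y(0)^2+\int_0^1(2u^2-Y^2-Z_1^2-Z_2^2)\dd t\Big\}.
\]
Let $\xi=0$ and $\E^{\mathbb P}\int_0^1u^2\dd t=1$. Then $Y(t)=-\E^{\mathbb P}[\int_t^1u\dd s\mid\mathcal F_t]$, so $\E^{\mathbb P}Y(t)^2\le1-t$. It\^o's isometry gives $\E^{\mathbb P}\{Y(0)^2+\int_0^1(Z_1^2+Z_2^2)\dd t\}=\E^{\mathbb P}(\int_0^1u\dd t)^2\le1$. Hence $\delta_*\ge1/2$.
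\end{Example}

We use the following standard fact; see \cite{BDHPS} or \cite[Lemma 2.1]{SXY}. A linear BSDE with bounded coefficients, terminal value $\eta$ and inhomogeneous term $g$ has a unique solution in $S^2\times L^2$ whenever $\E|\eta|^2+\E(\int|g|\dd t)^2$ is finite. The squared norm of the solution is at most $K$ times this quantity. Since the proof rests on martingale representation, an independent initial $\sigma$-field is allowed.

We call an It\^o process \emph{square-integrable} if its initial value and diffusion coefficients are square-integrable and its drift $g$ satisfies $\E(\int|g|\dd t)^2<\infty$. Such a process lies in $S^2$. In the product rule for two such processes, the stochastic integrals are martingales.

\section{Main Results}\label{sec:main}

Hypotheses (H1) and (H2) are in force throughout this section, and all function spaces refer to $\mathbb Q$. Put
\[
H=L^2(\Omega_1;\R^n),\qquad \mathbb K=H\times H\times H\times\R^m .
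\]
Let $H_t\subset H$ consist of the functions of $(\vartheta,W_1(s),s\le t)$, and let $\mathbb K_t=H_t^3\times\R^m$. Set
\[
\mathcal X_t=L^2(\mathcal F_t;\R^n),\qquad \mathcal U_t=L^2_{\mathbb G}(t,T;\R^m),\qquad \mathcal L_t=L^2_{\mathbb F}(t,T;\R^{3n})\times\mathcal U_t .
\]
The inner products and norms of these last three spaces are written $(\cdot,\cdot)_{L^2}$ and $\|\cdot\|_{L^2}$. By Fubini's theorem, an element of $\mathcal X_t$ is a $\mathcal G_t$-measurable random element of $H_t$. Likewise, an element of $\mathcal L_t$ is a $\mathbb G$-progressive process whose value at time $s$ lies in $\mathbb K_s$.

\subsection{Simplification of the cost functional}

Let $\overline L=\E_1L$ and $q=(L/\overline L)^{1/2}$, so that $\E_1q^2=1$. Introduce
\begin{equation}\label{scale}
y=\sqrt L\,Y,\quad z_1=\sqrt L\,Z_1,\quad z_2=\sqrt L\,\big(Z_2+\tfrac h2Y\big),\quad v=\overline L^{1/2}u,\quad \eta=\sqrt{L(T)}\,\xi .
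\end{equation}
The map $u\mapsto v$ is an isometry of $\mathcal U_{ad}$ onto $\mathcal U_0$, and $w=(y,z_1,z_2,v)$ belongs to $\mathcal L_0$. Since $\mathrm d\sqrt L=\sqrt L(\frac h2\dd O-\frac{h^2}8\dd t)$, equation \eqref{state} becomes
\begin{equation}\label{y}
\mathrm dy=Fw\dd t+z_1\dd W_1+z_2\dd O,\qquad y(T)=\eta,
\end{equation}
where
\[
Fw=\widetilde Ay+C_1z_1+\widetilde C_2z_2+bv,\qquad
\widetilde A=A-\tfrac h2C_2+\tfrac{h^2}8I,\quad \widetilde C_2=C_2-\tfrac h2I,\quad b=qB .
\]
The factor $q$ may be unbounded. However, $\E_1q^2=1$ shows that $b:\R^m\to H$ and $F:\mathbb K\to H$ are bounded uniformly in $(t,\omega_2)$.

For a vector $\mathsf w=(y,z_1,z_2,p)\in\R^{3n+m}$ put
\[
\mathsf F\mathsf w=\widetilde Ay+C_1z_1+\widetilde C_2z_2+Bp,\qquad \mathsf w^h=(y,z_1,z_2-\tfrac h2y,p).
\]
Fix a constant $c>0$ such that $|\mathsf F\mathsf w|^2\le c|\mathsf w|^2$, $|\la M\mathsf w^h,\mathsf w^h\ra|\le c|\mathsf w|^2$ and $G\le cI$. Set
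\[
\kappa(t)=4c\,e^{(2c+1)t},\qquad r=\kappa(T),\qquad \Delta=r^{-1}(\kappa(0)I-G),
\]
and define a symmetric matrix process $\mathsf D$ by
\begin{equation}\label{D}
r\la\mathsf D\mathsf w,\mathsf w\ra=r|p|^2+\dot\kappa|y|^2+2\kappa\la y,\mathsf F\mathsf w\ra+\kappa(|z_1|^2+|z_2|^2)-\la M\mathsf w^h,\mathsf w^h\ra .
\end{equation}
Let $D$ be the self-adjoint operator on $\mathbb K$ given by
\[
\la Dw,w\ra=\E_1\la\mathsf D\mathsf w,\mathsf w\ra,\qquad w=(y,z_1,z_2,v),\quad\mathsf w=(y,z_1,z_2,qv).
\]
It is $\mathbb G$-progressive in the strong sense, and $D(t)$ leaves $\mathbb K_t$ invariant. We let $\Delta$ act on $H$ by multiplication.

\begin{Proposition}\label{prop:norm}
The operators $D$ and $\Delta$ are uniformly bounded, $D\gg0$, $\Delta\gg0$, and
\begin{equation}\label{J}
r^{-1}J(\xi;u)=\E|\eta|^2+\|v\|_{L^2}^2-(\Delta y(0),y(0))_{L^2}-(Dw,w)_{L^2}.
\end{equation}
\end{Proposition}

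\begin{proof}
We have $2|\la y,\mathsf F\mathsf w\ra|\le2c|y|^2+\frac12|\mathsf w|^2$ and $r\ge\kappa$. So the right side of \eqref{D} is at least $(\kappa/2-c)|\mathsf w|^2\ge c|\mathsf w|^2$. The bounds on $D$ follow because $\mathsf D$ is bounded and $\E_1|\mathsf w|^2=\|w\|^2$. Also $r\Delta\ge3cI$. By \eqref{scale},
\[
J(\xi;u)=\E\la Gy(0),y(0)\ra+\E\int_0^T\la M\mathsf w^h,\mathsf w^h\ra\dd t .
\]
Insert \eqref{D} and apply It\^o's formula to $\kappa|y|^2$ to obtain \eqref{J}.
\end{proof}

For $v\in\mathcal U_t$, solve \eqref{y} on $[t,T]$ with $\eta=0$, and define bounded operators by
\[
\cW_tv=w\in\mathcal L_t,\qquad \cY_tv=y(t)\in\mathcal X_t,\qquad \cD_t=\cW_t^*D\cW_t,\qquad \mathcal H=\cY_0^*\Delta\cY_0+\cD_0 .
\]
Let $\rho=\|\mathcal H\|$, which is positive. Then
\begin{equation}\label{rho}
\delta_*=r(1-\rho),\qquad 0\le\cD_t\le\rho I\quad(0\le t<T).
\end{equation}
The first relation follows from \eqref{J}. For the second, extend $v$ by zero to $[0,t)$ and use $D\ge0$, $\Delta\ge0$. In particular, (H3) is equivalent to $\rho<1$.

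\subsection{Connection with a forward LQ problem}

For $x\in\mathcal X_t$ and $\zeta\in\mathcal L_t$, consider
\begin{equation}\label{X}
\begin{cases}
\mathrm dX=\alpha\dd s+\sigma_1\dd W_1+\sigma_2\dd O,\qquad X(t)=x,\\
\pi=(\alpha,\sigma_1,\sigma_2,\nu):=\zeta-F^*X .
\end{cases}
\end{equation}
Here $F^*X=(\widetilde A^\top X,C_1^\top X,\widetilde C_2^\top X,\E_1[qB^\top X])$. Thus \eqref{X} is a linear SDE with bounded coefficients, input $\zeta$ and output $\nu\in\mathcal U_t$. If $w$ solves \eqref{y} on $[t,T]$, It\^o's formula for $\la X,y\ra$ gives
\begin{equation}\label{dual}
\E\la X(T),\eta\ra+(\nu,v)_{L^2}=(x,y(t))_{L^2}+(\zeta,w)_{L^2}.
\end{equation}
Taking $\eta=0$, we find
\begin{equation}\label{nu}
\nu=\cY_t^*x+\cW_t^*\zeta .
\end{equation}
For $\theta>0$, the forward problem is to maximize over $\zeta\in\mathcal L_t$ the functional
\[
\mathcal I_t(x;\zeta)=\|\nu\|_{L^2}^2-\theta^{-1}(D^{-1}\zeta,\zeta)_{L^2}.
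\]
When $\theta\rho<1$, put $\mathcal P_t^\theta=\cY_t(I-\theta\cD_t)^{-1}\cY_t^*$. For
\begin{equation}\label{zbar}
\bar v=(I-\theta\cD_t)^{-1}\cY_t^*x,\qquad \bar\zeta=\theta D\cW_t\bar v,
\end{equation}
formula \eqref{nu} gives $\nu=\bar v$. Hence
\begin{equation}\label{Ibar}
\mathcal I_t(x;\bar\zeta)=((I-\theta\cD_t)\bar v,\bar v)_{L^2}=(\mathcal P_t^\theta x,x)_{L^2}.
\end{equation}

The next lemma sharpens \eqref{rho}. It will control the inverse that occurs in the Riccati equation.

\begin{Lemma}\label{lem:spike}
For almost every $t\in[0,T)$ the following holds. If $v\in\mathcal U_t$, $\mu\in L^2(\mathcal G_t;\R^m)$ and $e=(0,0,\cY_tv,\mu)$, then
\begin{equation}\label{spike}
(\cD_tv,v)_{L^2}+\E\la D(t)e,e\ra\le\rho\big(\|v\|_{L^2}^2+\E|\mu|^2\big).
\end{equation}
\end{Lemma}

\begin{proof}
The space $L^2(\Omega_2;\mathbb K)$ is separable and $D$ is bounded. So almost every $t$ is a Lebesgue point of $s\mapsto D(s)e$ for all $e$ in this space simultaneously. Fix such a $t<T$. For small $\varepsilon>0$ define
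\[
\tau=\inf\{s\ge t:|O(s)-O(t)|=\sqrt\varepsilon\}\wedge(t+\varepsilon),\qquad f=\varepsilon^{-1/2}\mathbf 1_{(t,\tau]},\qquad \mathfrak m=\int_t^\cdot f\dd O .
\]
Then $|\mathfrak m|\le1$ and $\int f^2\dd s\le1$. By scaling, $\gamma=\E\,\mathfrak m(T)^2=\E\int f^2\dd s$ is positive and does not depend on $\varepsilon$.

Let $w=\cW_tv$, $e(s)=(0,0,y(s),\mu)$ and $w^\varepsilon=\mathfrak mw+fe(\cdot)$. The family $w^\varepsilon$ is bounded in $\mathcal L_t$, and its last component is $v^\varepsilon=\mathfrak mv+f\mu$. By It\^o's formula for $\mathfrak my$, the process $w^\varepsilon$ solves \eqref{y} with $\eta=0$ and the additional drift $f(z_2-Fe)$. Since
\[
\E\Big(\int_t^Tf|z_2-Fe|\dd s\Big)^2\le\E\int_t^{t+\varepsilon}|z_2-Fe|^2\dd s\longrightarrow0,
\]
we have $w^\varepsilon-\cW_tv^\varepsilon\to0$ in $\mathcal L_t$. Thus \eqref{rho} gives
\begin{equation}\label{spike2}
(Dw^\varepsilon,w^\varepsilon)_{L^2}\le\rho\|v^\varepsilon\|_{L^2}^2+o(1).
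\end{equation}

Expand the left side. The mixed term is at most $K(\E\int_t^{t+\varepsilon}\|w\|^2\dd s)^{1/2}$ in absolute value, so it tends to zero. Next, $f^2\le\varepsilon^{-1}\mathbf 1_{[t,t+\varepsilon]}$, the map $e(\cdot)$ is continuous in $L^2$, and $f$ is independent of $\mathcal G_t$. By the choice of $t$,
\[
\E\int_t^Tf^2\la D(s)e(s),e(s)\ra\dd s\longrightarrow\gamma\,\E\la D(t)e,e\ra .
\]
Finally, $\mathfrak m(T)$ is independent of the $\sigma$-field generated by the increments of $O$ on $[0,t]$ and on $[t+\varepsilon,T]$. These $\sigma$-fields increase to $\mathcal G_T$ as $\varepsilon\downarrow0$, up to null sets. By martingale convergence and $|\mathfrak m|\le1$, we get $\E[\mathfrak m(T)^2\chi]\to\gamma\E\chi$ for each $\chi\in L^1(\mathcal G_T)$. As $\mathfrak m$ is constant after $t+\varepsilon$, it follows that
\[
\E\int_t^T\mathfrak m^2\la Dw,w\ra\dd s\longrightarrow\gamma(\cD_tv,v)_{L^2}.
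\]
The same three arguments give $\|v^\varepsilon\|_{L^2}^2\to\gamma(\|v\|_{L^2}^2+\E|\mu|^2)$. Pass to the limit in \eqref{spike2} and divide by $\gamma$.
\end{proof}

\begin{Corollary}\label{cor:leg}
Let $0<\theta<1/\rho$. Then $\mathcal P_0^\theta\le\rho\Delta^{-1}$ on $\mathcal X_0$, and for almost every $t$,
\[
\diag(0,0,\mathcal P_t^\theta,I)\le\rho D(t)^{-1}\quad\text{on }L^2(\mathcal G_t;\mathbb K_t).
\]
\end{Corollary}

\begin{proof}
Put $\mathcal T(v,\mu)=(0,0,\cY_t(I-\theta\cD_t)^{-1/2}v,\mu)$. Since $\rho I-\cD_t\le\rho(I-\theta\cD_t)$, inequality \eqref{spike} gives $\|D(t)^{1/2}\mathcal T\|^2\le\rho$. The adjoint has the same norm, so $\mathcal T\mathcal T^*\le\rho D(t)^{-1}$. This is the second assertion. The first follows in the same way from $\cY_0^*\Delta\cY_0\le\rho I-\cD_0$.
\end{proof}

\subsection{Construction of the optimal control}

\subsubsection{The kernel Riccati equation}

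A \emph{kernel} is an element $f$ of $L^2(\Omega_1\times\Omega_1;\R^{n\times n})$. We identify it with the Hilbert--Schmidt operator
\[
(fx)(\omega_1)=\int f(\omega_1,\omega_1')x(\omega_1')\,\mathbb Q_1(\mathrm d\omega_1')
\]
on $H$. The adjoint has kernel $f^*(\omega_1,\omega_1')=f(\omega_1',\omega_1)^\top$. A prime denotes evaluation at $\omega_1'$ in place of $\omega_1$. A \emph{kernel process} is a process on the product probability space $\widetilde\Omega=\Omega_1\times\Omega_1\times\Omega_2$ that is progressive for the filtration of $(\vartheta,\vartheta',W_1,W_1',O)$ and is a kernel for almost every $(t,\omega_2)$. Equivalently, it is a $\mathbb G$-progressive Hilbert--Schmidt operator process such that $f(t)$ and $f(t)^*$ have range in $H_t$.

For $\mathbb G$-progressive processes with Hilbert--Schmidt or scalar values, set
\[
[f]_\infty=\sup_t\operatorname*{ess\,sup}\|f(t)\|_2,\qquad
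[f]_p^p=\sup_t\operatorname*{ess\,sup}\E\Big[\int_t^T\|f\|_2^p\dd s\Bigm|\mathcal G_t\Big]\quad(p=1,2).
\]
We consider equations on $\widetilde\Omega$ of the form
\begin{equation}\label{ker}
\mathrm d\Gamma=\Phi\dd t+\Lambda_1\dd W_1+\Lambda_1^*\dd W_1'+\Lambda_2\dd O,\qquad\Gamma(T)=0 .
\end{equation}
To a triple $(\Gamma,\Lambda_1,\Lambda_2)$ of kernel processes we attach operators $U,\Sigma:H\to\mathbb K$ and $V:\mathbb K\to\mathbb K$ by
\[
Ux=(\Gamma x,\Lambda_1x,\Lambda_2x,0),\qquad V=\diag(0,0,\Gamma,I_m),\qquad\Sigma=U-VF^* .
\]
The triple is \emph{regular} if $\Gamma$ and $\Lambda_2$ are self-adjoint, $\Gamma\in S^2$ on $\widetilde\Omega$, and $[\Gamma]_\infty+[U]_2<\infty$. In that case $[\Sigma]_2<\infty$ as well.

\begin{Definition}
Let $\theta>0$. A \emph{solution of the Riccati equation} $(\mathrm R_\theta)$ is a regular triple such that
\[
\cN:=(\theta D)^{-1}-V\gg0,\qquad\cN_0:=(\theta\Delta)^{-1}-\Gamma(0)\gg0,
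\]
and \eqref{ker} holds with
\begin{equation}\label{ric}
\Phi=FU+U^*F^*-FVF^*-\Sigma^*\cN^{-1}\Sigma .
\end{equation}
The solution is \emph{stable} if, for every $t<T$ and $x\in\mathcal X_t$, equation \eqref{X} with the feedback $\zeta=\cN^{-1}\Sigma X$ has a solution in $S^2_{\mathbb F}$.
\end{Definition}

The operator $\cN(t)^{-1}$ is $\mathcal G_t$-measurable and preserves $\mathbb K_t$, so all these expressions are adapted. Equation $(\mathrm R_\theta)$ is associated with the quadratic form of $I-\theta\mathcal H$. By \eqref{J}, this form is a positive multiple of
\[
J(0;u)-r(1-\theta^{-1})\,\E^{\mathbb P}\int_0^T|u|^2\dd t .
\]
So $\theta=1$ corresponds to the given problem, and $\theta>1$ to a reduced control weight.

We need three lemmas. The first contains standard BMO inequalities.

\begin{Lemma}\label{lem:bmo}
Let $a,g\ge0$ be $\mathbb G$-progressive and let $X\in S^2_{\mathbb F}$. Then
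\[
\E\int_0^Ta^2\|X\|^2\dd t\le[a]_2^2\,\E\sup_t|X|^2,\qquad
\E\Big(\int_0^Tag\dd t\Big)^2\le4[a]_2^2\,\E\int_0^Tg^2\dd t .
\]
\end{Lemma}

\begin{proof}
The process $S(t)=\sup_{s\le t}\|X(s)\|^2$ is continuous, increasing and $\mathbb G$-adapted, and $\E S(T)\le\E\sup_t|X|^2$. With $S(0-)=0$, optional projection gives
\[
\E\int_0^Ta^2S\dd t=\E\int_{[0,T]}\E\Big[\int_s^Ta^2\dd t\Bigm|\mathcal G_s\Big]\dd S(s)\le[a]_2^2\,\E S(T).
\]
This proves the first inequality. For $0\le\chi\in L^2(\mathcal G_T)$ we have $\E[\chi\int ag\dd t]=\E\int\E[\chi\mid\mathcal G_t]\,ag\dd t$. By the first inequality and Doob's inequality, this is at most $2[a]_2\|\chi\|_{L^2}\|g\|_{L^2}$. The second inequality follows by duality.
\end{proof}

Write $\mathfrak L(U)=FU+U^*F^*-\widetilde C_2\Gamma\widetilde C_2^\top$. The first three terms of \eqref{ric} add up to $\mathfrak L(U)-bb^*$.

\begin{Lemma}\label{lem:lin}
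Let $\Xi$ be a self-adjoint kernel process with $[\Xi]_1<\infty$. Then \eqref{ker} with $\Phi=\mathfrak L(U)-\Xi$ has a unique regular solution. With $K$ independent of $\Xi$,
\begin{gather}
[\Gamma]_\infty+[U]_2\le K[\Xi]_1,\label{lin1}\\
[U]_2^2\le K\big([\Gamma]_\infty^2+[\Gamma]_\infty[\Xi]_1\big).\label{lin2}
\end{gather}
\end{Lemma}

\begin{proof}
In terms of pointwise matrix products, the kernel of $\mathfrak L(U)$ is
\[
\widetilde A\Gamma+\Gamma(\widetilde A')^\top+C_1\Lambda_1+\Lambda_1^*(C_1')^\top+\widetilde C_2\Lambda_2+\Lambda_2(\widetilde C_2')^\top-\widetilde C_2\Gamma(\widetilde C_2')^\top .
\]
Replace $\Lambda_1^*$, here and in \eqref{ker}, by a separate unknown $\Lambda_3$. This gives an $\R^{n\times n}$-valued linear BSDE on $\widetilde\Omega$ with bounded coefficients. Minkowski's inequality and conditioning give
\[
\E\Big[\Big(\int_t^T|\Xi|\dd s\Big)^2\Bigm|\mathcal G_t\Big]
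\le2\E\Big[\int_t^T\|\Xi(s)\|_2\int_s^T\|\Xi(s_1)\|_2\dd s_1\dd s\Bigm|\mathcal G_t\Big]\le2[\Xi]_1^2 .
\]
So the BSDE has a unique solution in $S^2\times L^2$. Exchanging $\omega_1$ with $\omega_1'$ and transposing produces another solution. Hence $\Gamma=\Gamma^*$, $\Lambda_2=\Lambda_2^*$ and $\Lambda_3=\Lambda_1^*$. Multiplying the equation on $[t,T]$ by $\mathbf 1_E$, $E\in\mathcal G_t$, and applying the standard estimate gives \eqref{lin1}.

It\^o's formula for $|\Gamma|^2$ on $\widetilde\Omega$ yields
\[
\E\Big[\int_t^T\big(2\|\Lambda_1\|_2^2+\|\Lambda_2\|_2^2\big)\dd s\Bigm|\mathcal G_t\Big]
\le2[\Gamma]_\infty\,\E\Big[\int_t^T\big(K\|U\|_2+\|\Xi\|_2\big)\dd s\Bigm|\mathcal G_t\Big].
\]
Young's inequality now gives \eqref{lin2}.
\end{proof}

\begin{Lemma}\label{lem:ito}
Let a regular triple satisfy \eqref{ker} with $[\Phi]_1<\infty$, and let $X$ solve \eqref{X}. Then $\Gamma X$ is a square-integrable It\^o process on $[t,T]$, and
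\begin{equation}\label{ito}
\mathrm d(\Gamma X)=(\Phi X+U^*\pi)\dd s+\Lambda_1X\dd W_1+(\Lambda_2X+\Gamma\sigma_2)\dd O .
\end{equation}
\end{Lemma}

\begin{proof}
Both $\Gamma$ and $X'$ are square-integrable It\^o processes on $\widetilde\Omega$. With pointwise products,
\begin{align*}
\mathrm d(\Gamma X')={}&(\Phi X'+\Gamma\alpha'+\Lambda_1^*\sigma_1'+\Lambda_2\sigma_2')\dd s+\Lambda_1X'\dd W_1\\
&+(\Lambda_2X'+\Gamma\sigma_2')\dd O+(\Lambda_1^*X'+\Gamma\sigma_1')\dd W_1' .
\end{align*}
The drift is integrable, and each stochastic integrand $g$ satisfies $\E(\int|g|^2\dd s)^{1/2}<\infty$. For such integrands, integration over $\omega_1'$ annihilates the $\mathrm dW_1'$ integral and commutes with the other two. This is clear for bounded simple integrands, and it extends by the Burkholder--Davis--Gundy and Minkowski inequalities. We obtain \eqref{ito}.

By Lemma \ref{lem:bmo}, the diffusion coefficients in \eqref{ito} are square-integrable. For the drift, use Minkowski's inequality and the same lemma, first with $a=\|\Phi\|_2^{1/2}$, $g=a\|X\|$ and then with $a=\|U\|_2$, $g=\|\pi\|$.
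\end{proof}

We shall combine \eqref{ito} with an algebraic identity. Suppose that $\pi=\zeta-F^*X$ and that $\Phi$ is given by \eqref{ric} with some operator $R$ in place of $\cN^{-1}$. Then $\Phi=FU+\Sigma^*F^*-\Sigma^*R\Sigma$ and $U^*=\Sigma^*+FV$. Therefore
\begin{equation}\label{alg}
\widetilde w:=UX+V\pi=\Sigma X+V\zeta,\qquad
\Phi X+U^*\pi=F\widetilde w+\Sigma^*(\zeta-R\Sigma X).
\end{equation}
The four components of $\widetilde w$ are $\Gamma X$, the two diffusion coefficients in \eqref{ito}, and $\nu$.

\begin{Proposition}\label{prop:sq}
For every solution of $(\mathrm R_\theta)$ and all $t<T$, $x\in\mathcal X_t$, $\zeta\in\mathcal L_t$,
\begin{equation}\label{sq}
(\Gamma(t)x,x)_{L^2}=\mathcal I_t(x;\zeta)+\big\|\cN^{1/2}(\zeta-\cN^{-1}\Sigma X)\big\|_{L^2}^2 .
\end{equation}
\end{Proposition}

\begin{proof}
Apply It\^o's formula to $\la X,\Gamma X\ra$, using \eqref{ito} and \eqref{alg}:
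\begin{align*}
-(\Gamma(t)x,x)_{L^2}
&=\E\int_t^T\big[\la F^*X+\pi,\widetilde w\ra-|\nu|^2+\la\Sigma X,\zeta-\cN^{-1}\Sigma X\ra\big]\dd s\\
&=\E\int_t^T\big[\la V\zeta,\zeta\ra+2\la\Sigma X,\zeta\ra-\la\cN^{-1}\Sigma X,\Sigma X\ra-|\nu|^2\big]\dd s .
\end{align*}
Substituting $V=(\theta D)^{-1}-\cN$ gives \eqref{sq}.
\end{proof}

\subsubsection{Solvability of the Riccati equation}

We define regular triples recursively. The $k$th triple has first component $\Gamma_k$ and associated operator $U_k$. Put
\[
V_0=\diag(0,0,\Gamma_0,I_m),\qquad V_k=\diag(0,0,\Gamma_k,0)\ \ (k\ge1),\qquad\Sigma_k=U_k-V_kF^* .
\]
Bold letters denote formal power series in $\theta$, such as $\mathbf V=\sum_k\theta^kV_k$. Define $R_k$ by
\begin{equation}\label{R}
\mathbf R=\sum_{k\ge1}\theta^kR_k=\sum_{j\ge0}\theta^{j+1}D(\mathbf VD)^j,\qquad\text{so that}\qquad\mathbf R=(I+\mathbf R\mathbf V)\theta D .
\end{equation}
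The $k$th triple is the solution given by Lemma \ref{lem:lin} for the source
\begin{equation}\label{Xi}
\Xi_0=bb^*,\qquad\Xi_k=\sum_{\substack{i+j+l=k\\ i,j\ge0,\ l\ge1}}\Sigma_i^*R_l\Sigma_j\quad(k\ge1).
\end{equation}
The source $\Xi_k$ involves only triples of index less than $k$. By induction, the $R_l$ occurring in it are bounded and self-adjoint. Hence $\Xi_k$ is self-adjoint, and $[\Xi_k]_1<\infty$ by the Cauchy--Schwarz inequality. So the recursion is well defined.

\begin{Theorem}\label{thm:ric}
Let (H1) and (H2) hold.

\emph{(i)} We have $0\le\Gamma_k\le\rho^k\Gamma_0$. For each $\lambda>\rho$ there is $K_\lambda$ such that $[U_k]_2\le K_\lambda\lambda^k$ for all $k$.

\emph{(ii)} If $0<\theta<1/\rho$, then $(\mathrm R_\theta)$ has exactly one stable solution. It is given by
\[
\Gamma=\sum_{k\ge0}\theta^k\Gamma_k,\qquad U=\sum_{k\ge0}\theta^kU_k,
\]
with convergence in $[\cdot]_\infty$ and $[\cdot]_2$ respectively. The first component $\Gamma^\sharp$ of any solution satisfies $\Gamma^\sharp\ge\Gamma$.

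\emph{(iii)} If $\theta>1/\rho$, then $(\mathrm R_\theta)$ has no solution.
\end{Theorem}

\begin{proof}
{\bf Step 1: For all $t<T$ and $x\in\mathcal X_t$,}
\begin{equation}\label{ident}
\Gamma_k(t)x=\cY_t\cD_t^k\cY_t^*x .
\end{equation}
Let $v_k=\cD_t^k\cY_t^*x$ and $w_k=\cW_tv_k$. Put $\zeta_0=0$ and $\zeta_k=Dw_{k-1}$ for $k\ge1$, so that $\boldsymbol\zeta=\theta D\mathbf w$. Let $(X_k,\pi_k)$ solve \eqref{X} with input $\zeta_k$, starting from $x$ if $k=0$ and from $0$ otherwise. By \eqref{nu}, the output is $\nu_k=v_k$.

Set $\widetilde{\mathbf w}=\mathbf U\mathbf X+\mathbf V\boldsymbol\pi$. By \eqref{Xi}, the drift of $\boldsymbol\Gamma$ is \eqref{ric} with bold letters and with $\mathbf R$ in place of $\cN^{-1}$. So \eqref{alg} holds for these formal series. Moreover, by \eqref{R},
\[
\boldsymbol\zeta-\mathbf R\boldsymbol\Sigma\mathbf X=(I+\mathbf R\mathbf V)\boldsymbol\zeta-\mathbf R\widetilde{\mathbf w}=\mathbf R(\mathbf w-\widetilde{\mathbf w}).
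\]
Each coefficient of $\boldsymbol\Gamma\mathbf X$ is a finite sum of products to which Lemma \ref{lem:ito} applies. Thus, coefficient by coefficient, the first component of $\widetilde{\mathbf w}$ is a square-integrable It\^o process that vanishes at $T$. Its diffusion coefficients are the second and third components of $\widetilde{\mathbf w}$, and its drift is
\[
F\widetilde{\mathbf w}+\boldsymbol\Sigma^*\mathbf R(\mathbf w-\widetilde{\mathbf w}).
\]
Suppose that $\widetilde w_j=w_j$ for all $j<k$; for $k=0$ this is no condition. Since $\mathbf R$ has no constant term, the coefficient of $\theta^k$ in the drift is $F\widetilde w_k$. The last component of $\widetilde w_k$ is $\nu_k=v_k$. Uniqueness for \eqref{y} gives $\widetilde w_k=w_k$. By induction this holds for every $k$. Comparing first components at time $t$ proves \eqref{ident}.

\medskip
{\bf Step 2: Bounds on $\Gamma_k$ and $R_k$.}
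By \eqref{rho} and \eqref{ident},
\[
0\le(\Gamma_k(t)x,x)_{L^2}\le\rho^k(\Gamma_0(t)x,x)_{L^2}.
\]
Take $x=\mathbf 1_Ex_0$, with $E\in\mathcal G_t$ and $x_0$ in a countable dense subset of $H_t$. Since $\Gamma_k(t)$ vanishes on $H_t^\perp$, we get $0\le\Gamma_k(t)\le\rho^k\Gamma_0(t)$ on $H$, almost surely. If $0\le P\le P_1$ are Hilbert--Schmidt operators, then $\operatorname{tr}P^2\le\operatorname{tr}PP_1\le\operatorname{tr}P_1^2$. Hence
\begin{equation}\label{Gk}
[\Gamma_k]_\infty\le\rho^k[\Gamma_0]_\infty .
\end{equation}

For complex $\theta$ with $|\theta|<1/\rho$, the sums $\Gamma^\theta=\sum\theta^k\Gamma_k$ and $V^\theta=\sum\theta^kV_k$ therefore converge. If $\theta$ is also positive, then $\Gamma^\theta(t)$ acts on $\mathcal X_t$ as $\mathcal P_t^\theta$, by \eqref{ident}. Corollary \ref{cor:leg} and the same testing argument give
\begin{equation}\label{leg}
V^\theta\le\rho D^{-1}\ \text{ a.e.},\qquad\Gamma^\theta(0)\le\rho\Delta^{-1}\qquad(0<\theta<1/\rho).
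\end{equation}
Here we used that $\mathbb K_t$ reduces $D(t)$ and that $V^\theta(t)$ vanishes on $\mathbb K_t^\perp$, and similarly for $\Delta$ and $\Gamma^\theta(0)$. By monotonicity in $\theta$, one null set serves for all $\theta$.

Fix $(t,\omega_2)$ outside this null set. The operators $E_k=D^{1/2}V_kD^{1/2}$ are nonnegative. For complex $|\theta|<1/\rho$ and unit vectors $e_1,e_2$ in the complexification of $\mathbb K$, the Cauchy--Schwarz inequality and \eqref{leg} give
\[
\Big|\sum_k\theta^k\la E_ke_1,e_2\ra\Big|\le\prod_{i=1}^2\Big(\sum_k|\theta|^k\la E_ke_i,e_i\ra\Big)^{1/2}\le\rho .
\]
Consequently
\[
R^\theta=\theta D^{1/2}\big(I-\theta D^{1/2}V^\theta D^{1/2}\big)^{-1}D^{1/2}
\]
is holomorphic in $|\theta|<1/\rho$, with $\|R^\theta\|\le K|\theta|/(1-\rho|\theta|)$. Its Taylor series is \eqref{R}. Cauchy's estimate on the circle $|\theta|=1/\lambda$ gives, for each $\lambda>\rho$,
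\begin{equation}\label{Rk}
\|R_k\|\le K_\lambda\lambda^k\quad\text{a.e., for all }k\ge1 .
\end{equation}

{\bf Step 3: Bounds on the martingale terms.}
Fix $\lambda>\rho$ and put
\[
s_k=\lambda^{-k}\big([U_k]_2+[\Sigma_k]_2\big),\qquad\bar s_k=\max(1,s_0,\dots,s_k)<\infty .
\]
For $k\ge1$ the sum in \eqref{Xi} has at most $k^2$ terms, so \eqref{Rk} gives
\begin{equation}\label{Xik}
[\Xi_k]_1\le K_\lambda k^2\lambda^k\,\bar s_{k-1}^{\,2}.
\end{equation}
Also $[\Sigma_k]_2\le K[U_k]_2$ for $k\ge1$. Insert \eqref{Gk} and \eqref{Xik} into \eqref{lin2}. After enlarging $K_\lambda$, we obtain
\[
s_k^2\le K_\lambda k^2(\rho/\lambda)^k\,\bar s_{k-1}^{\,2}.
\]
The factor multiplying $\bar s_{k-1}^{\,2}$ tends to zero. Hence $\bar s_k=\bar s_{k-1}$ for all large $k$, and the sequence $(s_k)$ is bounded. This completes the proof of (i).

\medskip
{\bf Step 4: Existence.}
Let $0<\theta<1/\rho$ and choose $\lambda\in(\rho,1/\theta)$. By Step 3, the series $U=\sum\theta^kU_k$ and $\Sigma=\sum\theta^k\Sigma_k$ converge absolutely in $[\cdot]_2$, and $\Xi=\sum\theta^k\Xi_k$ converges absolutely in $[\cdot]_1$. By linearity and \eqref{lin1}, $U$ belongs to the regular solution in Lemma \ref{lem:lin} with source $\Xi$. Its first component is $\Gamma=\Gamma^\theta$. By \eqref{leg},
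\[
\cN\ge(\theta^{-1}-\rho)D^{-1}\gg0,\qquad\cN_0\ge(\theta^{-1}-\rho)\Delta^{-1}\gg0,
\]
and $\cN^{-1}=R^\theta$. Multiplying the absolutely convergent series gives $\Xi=bb^*+\Sigma^*\cN^{-1}\Sigma$. Thus we have a solution of $(\mathrm R_\theta)$.

\medskip
{\bf Step 5: Stability, minimality and uniqueness.}
Take $\bar\zeta$ from \eqref{zbar}. By \eqref{Ibar}, $\mathcal I_t(x;\bar\zeta)=(\Gamma(t)x,x)_{L^2}$. So the last term of \eqref{sq} vanishes, which means that $\bar\zeta=\cN^{-1}\Sigma X$. Our solution is therefore stable, and
\[
(\Gamma(t)x,x)_{L^2}=\max_{\zeta\in\mathcal L_t}\mathcal I_t(x;\zeta).
\]
Applying \eqref{sq} to any other solution gives $(\Gamma^\sharp(t)x,x)_{L^2}\ge(\Gamma(t)x,x)_{L^2}$. If that solution is stable, its feedback input lies in $\mathcal L_t$ by Lemma \ref{lem:bmo}, and \eqref{sq} gives equality. Then $\Gamma^\sharp=\Gamma$, and the martingale integrands agree as well. This proves (ii).

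\medskip
{\bf Step 6: Nonexistence.}
Suppose that $(\mathrm R_\theta)$ has a solution. For $v\in\mathcal U_0$, take $t=0$, $x=\theta\Delta\cY_0v$ and $\zeta=\theta D\cW_0v$. Then $\nu=\theta\mathcal Hv$ by \eqref{nu}. From \eqref{sq} and $\Gamma(0)\le(\theta\Delta)^{-1}$ we get
\[
\theta^2\|\mathcal Hv\|_{L^2}^2\le\theta(\cD_0v,v)_{L^2}+\theta(\Delta\cY_0v,\cY_0v)_{L^2}=\theta(\mathcal Hv,v)_{L^2}.
\]
Hence $\theta\|\mathcal Hv\|_{L^2}\le\|v\|_{L^2}$ for all $v$, that is, $\theta\rho\le1$. This proves (iii).
\end{proof}

Together with \eqref{rho}, the theorem gives the following criterion.

\begin{Corollary}\label{cor:iff}
Let (H1) and (H2) hold, and let $\theta_*$ be the supremum of the $\theta>0$ for which $(\mathrm R_\theta)$ has a solution. Then
\[
\delta_*=r(1-1/\theta_*).
\]
In particular, (H3) holds if and only if $(\mathrm R_\theta)$ has a solution for some $\theta>1$. In that case $(\mathrm R_1)$ has a unique stable solution, and with $\rho=1-\delta_*/r$,
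\[
\Gamma_0\le\Gamma\le\frac{\Gamma_0}{1-\rho},\qquad
\Big[\Gamma-\sum_{k<N}\Gamma_k\Big]_\infty\le\frac{\rho^N}{1-\rho}[\Gamma_0]_\infty .
\]
\end{Corollary}

\subsubsection{Representation of the optimal control and the value function}

From now on (H3) holds, $\theta=1$, and $\Gamma,\Sigma,\cN,\cN_0$ refer to the stable solution. Put
\[
\mathcal A=F-\Sigma^*\cN^{-1}:\mathbb K\to H .
\]
The following two equations are solved one after the other. Filtering enters them through the operators $\mathcal A$ and $\cN^{-1}$, which contain integrals over $\Omega_1$:
\begin{equation}\label{phi}
\begin{cases}
\mathrm d\varphi=\mathcal A\psi\dd t+\beta_1\dd W_1+\beta_2\dd O,\qquad\psi:=(\varphi,\beta_1,\beta_2,0),\\
\varphi(T)=\sqrt{L(T)}\,\xi,
\end{cases}
\end{equation}
\begin{equation}\label{closed}
\begin{cases}
\mathrm dX=\alpha\dd t+\sigma_1\dd W_1+\sigma_2\dd O,\qquad(\alpha,\sigma_1,\sigma_2,\nu):=\cN^{-1}\psi-\mathcal A^*X,\\
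X(0)=\cN_0^{-1}\varphi(0).
\end{cases}
\end{equation}

\begin{Theorem}\label{thm:control}
Let (H1)--(H3) hold and let $\xi\in L^2(\mathcal F_T,\mathbb P;\R^n)$. Then \eqref{phi} has a unique solution $(\varphi,\beta_1,\beta_2)\in S^2_{\mathbb F}\times L^2_{\mathbb F}\times L^2_{\mathbb F}$, and \eqref{closed} has a unique solution $X\in S^2_{\mathbb F}$. Problem (BSLQ-O) has the unique optimal control
\[
u^*=\overline L^{-1/2}\nu ,
\]
and the optimal state is $Y^*=L^{-1/2}(\Gamma X+\varphi)$.
\end{Theorem}

\begin{proof}
Since $\rho<1$, the functional \eqref{J} is continuous and uniformly convex in $v$, so it has a unique minimizer $v$. Let $w=(y,z_1,z_2,v)$ be the corresponding solution of \eqref{y}. The first-order condition is
\[
v=\cY_0^*\Delta y(0)+\cW_0^*Dw .
\]
Let $X$ solve \eqref{X} with $t=0$, $x=\Delta y(0)$ and $\zeta=Dw$. By \eqref{nu}, the first-order condition says that $\nu=v$.

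Define $\psi=w-UX-V\pi\in\mathcal L_0$. Its first component is $\varphi=y-\Gamma X$, and its last component is zero. By Lemma \ref{lem:ito}, $\varphi$ is a square-integrable It\^o process whose diffusion coefficients are the two middle components of $\psi$. By \eqref{alg},
\[
\psi=D^{-1}\zeta-\Sigma X-V\zeta=\cN\zeta-\Sigma X ,
\]
and the drift of $\varphi$ is $F\psi-\Sigma^*(\zeta-\cN^{-1}\Sigma X)=\mathcal A\psi$. Also $\varphi(T)=\eta$, so \eqref{phi} holds. Next, $\pi=\zeta-F^*X=\cN^{-1}\psi-\mathcal A^*X$ and $\varphi(0)=(\Delta^{-1}-\Gamma(0))X(0)$, so \eqref{closed} holds. The formulas for $u^*$ and $Y^*$ follow from \eqref{scale}. It remains to prove uniqueness for the two equations.

We have $\|\mathcal A\|\le a:=K(1+\|\Sigma\|_2)$, where $a$ is $\mathbb G$-progressive and $[a]_2<\infty$. By Lemma \ref{lem:bmo}, all solutions in the stated classes are square-integrable It\^o processes.

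Let $\psi^0=(\varphi^0,\beta_1^0,\beta_2^0,0)$ be the difference of two solutions of \eqref{phi}. Fix $t<T$ and $x\in\mathcal X_t$. Stability provides a solution $X^x\in S^2_{\mathbb F}$ of \eqref{X} with $\pi=-\mathcal A^*X^x$. It\^o's formula gives
\[
-(\varphi^0(t),x)_{L^2}=\E\int_t^T\big(\la\mathcal A\psi^0,X^x\ra-\la\psi^0,\mathcal A^*X^x\ra\big)\dd s=0 .
\]
Thus $\varphi^0=0$, and then $\beta_1^0=\beta_2^0=0$.

Finally, let $X^0$ be the difference of two solutions of \eqref{closed}. It starts from zero, and the vector of its coefficients has $\mathbb K$-norm at most $a\|X^0\|$. The weight $\exp(-\int_0^t(2a+a^2)\dd s)$ is positive and does not depend on $\omega_1$. It\^o's formula therefore gives
\[
\E\Big[e^{-\int_0^t(2a+a^2)\dd s}|X^0(t)|^2\Big]\le0 .
\]
Hence $X^0=0$.
\end{proof}

\begin{Theorem}\label{thm:value}
Let (H1)--(H3) hold. With $\varphi$ and $\psi$ given by \eqref{phi},
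\[
\mathcal V(\xi)=r\Big\{\E^{\mathbb P}|\xi|^2-\la\cN_0^{-1}\varphi(0),\varphi(0)\ra_H-\E\int_0^T\la\cN^{-1}\psi,\psi\ra_{\mathbb K}\dd t\Big\}.
\]
\end{Theorem}

\begin{proof}
Use \eqref{dual} along the optimal solution, where $x=\Delta y(0)$, $\zeta=Dw$ and $\nu=v$. Together with \eqref{J}, it gives $\mathcal V(\xi)=r(\E|\eta|^2-\E\la X(T),\eta\ra)$. By \eqref{phi}, \eqref{closed} and It\^o's formula,
\[
\E\la X(T),\eta\ra=\la\cN_0^{-1}\varphi(0),\varphi(0)\ra_H+\E\int_0^T\big(\la X,\mathcal A\psi\ra+\la\cN^{-1}\psi-\mathcal A^*X,\psi\ra\big)\dd t .
\]
The terms containing $\mathcal A$ cancel, and $\E|\eta|^2=\E^{\mathbb P}|\xi|^2$.
\end{proof}

\begin{Remark}
Suppose that $h=0$ and that the coefficients and weights are deterministic. Then $L=q=1$. By induction, every kernel $\Xi_k$ depends on $t$ only. Hence so does $\Gamma$, and $\Lambda_1=\Lambda_2=0$. Equation $(\mathrm R_1)$ becomes a matrix differential equation, and the optimal state is $Y^*=\Gamma\widehat X+\varphi$. This is the form of decoupling obtained in \cite{LYY}, up to the sign of $X$ and the normalization of the cost.
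\end{Remark}

\subsection{The rank of the kernel}

An operator of the form $X\mapsto\Gamma\widehat X$, with $\Gamma$ an $n\times n$ matrix, has rank at most $n$ on $H$. This remains true after the scaling \eqref{scale}. The next result shows that an informative signal rules out this form, even for Example \ref{ex}.

\begin{Proposition}\label{prop:rank}
Let $n=m=1$, $A=C_1=C_2=0$ and $B=1$, and let (H1)--(H3) hold. Let $\Gamma$ be the stable solution of $(\mathrm R_1)$.

\emph{(i)} The operator $\Gamma(t)$ has rank at most one almost surely, for every $t<T$, if and only if $h=\widehat h$ almost everywhere.

\emph{(ii)} If $h=\vartheta$, where $\vartheta$ is bounded and its law has infinite support, then $\Gamma(t)$ has infinite rank almost surely, for every $t<T$.
\end{Proposition}

\begin{proof}
By Corollary \ref{cor:iff}, $\Gamma(t)$ and $\Gamma_0(t)$ have the same null space. The orthogonal projection onto it is the strong limit $\Pi=\lim_j(I+j\Gamma_0(t))^{-1}$, which is $\mathcal G_t$-measurable and preserves $H_t$. For $v\in\mathcal U_t$ put $x=\Pi\cY_tv$. By \eqref{ident}, $\|\cY_t^*x\|_{L^2}^2=(\Gamma_0(t)x,x)_{L^2}=0$. Hence $\|x\|_{L^2}^2=(x,\cY_tv)_{L^2}=0$. In the original variables, for every admissible $u$,
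\begin{equation}\label{range}
\sqrt{L(t)}\,Y^u(t)\in\overline{\operatorname{ran}\Gamma(t)}\ \text{ a.s.},\qquad\text{where }Y^u(t)=-\E^{\mathbb P}\Big[\int_t^Tu\dd s\Bigm|\mathcal F_t\Big].
\end{equation}

(i) If $h=\widehat h$, then $q=1$ and the data of the linear BSDE for $\Gamma_0$ are $\mathbb G$-progressive. So the kernel $\Gamma_0$ does not depend on $(\omega_1,\omega_1')$, and the rank is at most one.

Conversely, suppose that the rank is at most one. Taking $u=1$ in \eqref{range} shows that $\sqrt{L(t)}$ spans the range. Hence $Y^u(t)$ is $\mathcal G_t$-measurable for every $u$. Now take for $u$ the innovation process $\overline W=O-\int_0^\cdot\widehat h\dd s$, which is a $\mathbb G$-Brownian motion under $\mathbb P$. Conditioning on $\mathcal G_t$ gives $Y^u(t)=-(T-t)\overline W(t)$, so
\[
\mathrm dY^u=\big[u-(T-t)(h-\widehat h)\big]\dd t-(T-t)\dd W_2 .
\]
By \eqref{state}, the drift equals $u$. Therefore $h=\widehat h$.

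(ii) Fix $t<T$ and take $u(s)=(O(s)-O(t))^j\mathbf 1_{\{s>t\}}$ for $j=0,1,2,\dots$. We have $O(s)-O(t)=\vartheta(s-t)+W_2(s)-W_2(t)$. Thus $Y^u(t)$ is a polynomial in $\vartheta$ of degree exactly $j$, with deterministic coefficients. These polynomials are linearly independent in $H$, and they remain so after multiplication by $\sqrt{L(t)}>0$. The claim follows from \eqref{range}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a bounded, control-independent signal and bounded random coefficients, uniform convexity alone leads to a complete Riccati solution of the indefinite BSLQ problem with noisy observation. The matrix equation of \cite{LYY} gives way to a BSDE for a kernel. Its stable solution is a convergent series of solutions of linear BSDEs, and it determines the optimal control and the value function. The range of parameters for which the equation is solvable determines the best convexity constant.

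Some questions remain. We have proved uniqueness only among stable solutions, and we make no assertion about the critical value $\theta=1/\rho$. Unbounded signals, such as those of the Kalman--Bucy model, are not covered. Neither are signals that depend on the controlled state, for which the cost is in general no longer a quadratic function of the control.

\end{document}
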